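# Universality of Fleet-Averaged LQR Costs and a Tight Round Lower Bound for Short Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated policy gradient with scalar uplinks reduces the optimality gap of a linear quadratic regulator (LQR) to a fraction $\epsilon$ in order $\kappa\ln(1/\epsilon)$ rounds. Here $\kappa$ is the ratio of the smoothness and Polyak–Łojasiewicz constants of the fleet-average cost. We show that for heterogeneous agents this count is worst-case optimal among all protocols with short messages. The bound holds for four-state plants with a $d$-dimensional gain, for every sufficiently large polynomial fleet size, and for up to $d^{1-\alpha}$ uplink bits per agent in total, with $\alpha\in(0,1)$ fixed. It requires $1/d\le\epsilon\le10^{-4}$ and $\kappa$ between a constant and $d^{\alpha/2}/\ln(1/\epsilon)$. Agents may know their plants exactly and compute without limit. With polynomially bounded local gradients, one bit per agent attains the bound, whereas uploading each plant's $d+16$ entries solves the problem in one round. The proof rests on a universality theorem. After a shift and a rescaling, the average LQR cost of arbitrarily close plants with at least four states can approximate any smooth function of one column of the gain on a ball, together with its first two derivatives.

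## I. Introduction

Policy optimization succeeds on LQR because the nonconvex cost has a benign landscape. It satisfies a Polyak–Łojasiewicz (PL) inequality, so gradient descent converges linearly [2], [3]. Its Riccati structure also supports much faster schemes, such as policy iteration [4]. In federated LQR [5], a fleet of $M$ similar agents uses a server to learn one common gain with $d=n_un_x$ entries. Communication then has two costs.

The first is the *length of each message*. The ScalarFedLQR method of Rostami, Talebi and Kia [1] replaces each local gradient by one random projection. For homogeneous agents with accurate local gradients, they show that the gap contracts by a factor $1-\Theta(1/\kappa)$ per round once $M$ is large relative to $d$. Their sequel [6] treats heterogeneous agents and unreliable links, with convergence to a neighborhood of the optimum.

The second is the *number of rounds*, which local updates are meant to reduce [5], [8]. For sufficiently small heterogeneity, the average cost inherits a PL inequality and can be minimized at a linear rate [7], [8].

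These two savings are described as complementary in [1], where convergence is also found to improve with fleet size. Can a large enough fleet have both? Many scalars per round can convey an averaged model, a Hessian or a higher-order expansion, and the server might exploit LQR structure. Two special cases are encouraging. Identical agents can each compute the optimal gain and divide its binary digits among themselves. Agents with long messages can upload their plants. Either way, one round suffices.

We prove that heterogeneous agents with short messages have no such shortcut.

**Theorem** (Round complexity, informal). *Consider four-state fleets whose average cost is smooth and PL with condition number $\kappa$, and whose local gradients are polynomially bounded. Let $M$ be at least a fixed power of $d$, and let each agent's total budget be between $1$ and $d^{1-\alpha}$ bits. If $d$ is large, $1/d\le\epsilon\le10^{-4}$ and $(\log_dM)^3\lesssim\kappa\le d^{\alpha/2}/\ln(1/\epsilon)$, then the optimal worst-case number of rounds satisfies*
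$$
\frac{\kappa\ln(1/\epsilon)}{(\log_d M)^3}\ \lesssim\ T^\star\ \lesssim\ \kappa\ln(1/\epsilon),
$$
*with constants depending only on $\alpha$.* □

For polynomial fleet sizes the two sides agree up to a constant, so the benefit of scale saturates at the rate of gradient descent. Local training, momentum, natural gradients, Newton steps and model estimation cannot improve that order in the worst case.

The obstacle to such a bound is that the hard objective must be an average of actual LQR costs. We overcome it with a universality theorem. The cost of a lightly damped four-state plant has a resonance peak in one linear form of the gain, and a fleet of such plants can synthesize a prescribed Fourier integral. A spurious local minimum for two plants sharing a gain was exhibited numerically in [9]. Universality shows that any number of local minima, and the homotopy type of any compact smooth domain as a sublevel set, can occur.

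The closest lower bounds concern different models. Yue, Fang and Lin [10] prove that general smooth PL functions require $\Omega(\kappa\ln(1/\epsilon))$ first-order queries, and the multi-round bounds of [11] restrict the form of the updates. Neither covers agents that send arbitrary functions of their plants. Dagan and Feldman [12] allow such messages, prove a one-round bound for convex losses, and ask about several rounds. Our bound is multi-round, although for a nonconvex objective. In control, [13] bounds the number of bits needed for low regret on a single plant.

We borrow the Fourier representation by ridge functions from [14] and the idea of a chained objective from [15], [10]. Hiding one secret behind another goes back to masked parity [16]. Our hiding mechanism is related to communication-limited parity learning [17] and to continuous learning with errors [18].

§II defines the fleets and protocols. §III constructs the plants and proves universality. §IV determines the round complexity, and §V concludes. The lemmas are proved in the appendix.

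## II. Problem Formulation and Objective

Agent $n\in[M]$ has dynamics
$$
x_{j+1}=A^{(n)}x_j+B^{(n)}u_j,\qquad x_j\in\mathbb R^{n_x},\ u_j\in\mathbb R^{n_u}.
$$
The initial state has a known law with $\mathbb E x_0x_0^\top=\Sigma_0\succ0$. Under $u_j=-Kx_j$, and with shared $Q,R\succ0$, the costs are
$$
J^{(n)}(K)=\mathbb E\sum_{j\ge0}\big(x_j^\top Qx_j+u_j^\top Ru_j\big),\qquad J_{\rm avg}=\frac1M\sum_nJ^{(n)}.
$$
The average is finite exactly on the set $\mathcal S$ of gains that stabilize every agent. A gain $K_0\in\mathcal S$ is given. Put $c=J_{\rm avg}(K_0)$, $\mathcal S_c=\{K:J_{\rm avg}(K)\le c\}$ and $J^\star=\min J_{\rm avg}$.

We identify gains with vectors in $\mathbb R^d$, and write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letter $C$ denotes absolute constants that may change between occurrences.

As in [1], the plants are close to a nominal pair $(A,B)$:
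$$
\|A^{(n)}-A\|\le\epsilon_1,\qquad\|B^{(n)}-B\|\le\epsilon_2.\tag{1}
$$
The numbers $\epsilon_1,\epsilon_2>0$ are fixed arbitrarily. None of our bounds on rounds or fleet size depends on them.

**Assumption 1** ($(\kappa,\Upsilon)$-regular fleet). Condition (1) holds, and there are known positive numbers $L,\mu,G$ with $L\le\kappa\mu$ and $G^2\le\Upsilon\mu(c-J^\star)$ such that, on $\mathcal S_c$,
$$
\|\nabla^2J_{\rm avg}\|\le L,\qquad \tfrac12|\nabla J_{\rm avg}|^2\ge\mu(J_{\rm avg}-J^\star),\qquad\max_n|\nabla J^{(n)}|\le G.
$$

The first two inequalities are the regularity conditions used in [1]. The third bounds the dispersion of the local gradients.

In a **$(T,b)$-protocol**, all problem parameters except the plants are public, and each agent knows its own plant exactly. In each of $T$ rounds, the server uses the past messages and shared randomness to tell every agent how many bits to send, possibly none. The agents reply simultaneously. A reply may be any measurable function of the agent's plant, its private randomness, the shared randomness and all earlier messages. No agent is ever asked for more than $b$ bits in total. The server then outputs $\widehat K$, and it *succeeds* if
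$$
J_{\rm avg}(\widehat K)-J^\star\le\epsilon\,(c-J^\star).\tag{2}
$$

Downlink and computation are free. Model-free methods are included, since an agent can simulate its own rollouts. For example, ScalarFedLQR with 32-bit scalars and seeds is a $(T,64T)$-protocol.

Our objective is to determine $T^\star$, the least $T$ for which some $(T,b)$-protocol succeeds with probability at least $0.9$ on every $(\kappa,\Upsilon)$-regular fleet of the given size and dimensions.

## III. Fleets with a Prescribed Average Cost

Let $n_x\ge4$. We realize functions on $\mathbb R^{n_u}$ of the form
$$
f(w)=\tfrac12|w|^2-\lambda\sum_{i=1}^N\beta_i\,\mathbb E_i\cos(\langle\omega,w\rangle-\theta),\tag{3}
$$
where $\lambda\ge1$, $\beta_i\in[0,1)$, and $\mathbb E_i$ is expectation under a law of $(\omega,\theta)\in\mathbb R^{n_u}\times\mathbb R$. The variable $w$ will be the first column of the gain, so define
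$$
\hat f(K)=f(Ke_1)+\tfrac12\sum_{j\ge2}|Ke_j|^2.
$$

Let $Z$ be an integer, larger than a sufficiently large absolute constant, that bounds $n_x,n_u,N,\lambda$ and every $\mathbb E_i|\omega|^4$. Set
$$
W=\pi Z^{12},\quad\nu=Z^{50},\quad\eta=Z^{-40},\quad0<h\le Z^{-130},\quad D=\operatorname{diag}(1,\eta,\dots,\eta),
$$
$$
Q=hD^{-2},\qquad R=h\eta I,\qquad\Sigma_0=D^2,\qquad K_0=0.
$$
Let $\mathcal B=\{K:|K|\le Z^8\}$. The norm $\|\cdot\|_{C^2}$ is the supremum over $\mathcal B$ of the absolute value, the gradient norm and the spectral norm of the Hessian.

For $|\omega|\le Z^3$ and $|a|\le W$, the **resonator** $(\omega,a)$ is the plant
$$
A=I+hDF_aD^{-1},\quad B=2hDe_2\omega^\top,\quad
F_a=\begin{pmatrix}-1&\nu&1&0\\2a-\nu&-1&0&1\\0&0&-1&\nu\\0&0&-\nu&-1\end{pmatrix}\oplus(-I_{n_x-4}).
$$
One oscillator drives another. The first column of the gain tunes the driven oscillator, and the cost peaks when the two frequencies agree. The shape of the peak is $\Lambda(s)=2/(4+s^2)$.

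**Lemma 1** (Cost of a resonator). *Every $K\in\mathcal B$ stabilizes the resonator $(\omega,a)$, and its cost $J$ satisfies*
$$
\big\|J(K)-n_x/2-\Lambda(\langle\omega,Ke_1\rangle-a)\big\|_{C^2}\le CZ^{-18}.
$$

We now draw a random fleet. Put $M'=\lfloor M/(2N)\rfloor$. For each $i$, a fixed set of $M'$ agents forms *level $i$*. Each of them independently draws $(\omega,\theta)$ from the $i$th law, and then draws $a$ with density
$$
\frac{1-\beta_i\cos(a-\theta)}{2W}\quad\text{on }[-W,W].\tag{4}
$$
Its plant is the resonator $(\bar\omega,a)$, where $\bar\omega=\omega\mathbf 1\{|\omega|\le Z^3\}$.

The remaining agents are **anchors**, which supply the quadratic term in (3). They have $B=0$ and $A=(I-hD^2/\Gamma)^{1/2}$, where
$$
\delta_0=\frac{\pi e^{-2}}{2WN\lambda},\qquad\delta=\frac{NM'}{M}\delta_0,\qquad\Gamma=\frac{\delta M}{2\eta(M-NM')}.
$$

**Lemma 2** (Realization by a random fleet). *Let $M\ge Z^{50}$, and let $h$ be small enough in terms of $Z,\epsilon_1,\epsilon_2$. Then the fleet satisfies (1), $\mathcal S_c\subset\mathcal B\subset\mathcal S$, and $|\nabla J^{(n)}|\le\delta Z^{18}$ on $\mathcal B$. With probability at least $0.99$, there is a number $J_0$ such that*
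$$
\big\|(J_{\rm avg}-J_0)/\delta-\hat f\big\|_{C^2}\le1/Z.\tag{5}
$$

**Theorem 1** (Universality). *Let $n_x\ge4$ and $\xi>0$, and let $f\in C^\infty(\mathbb R^{n_u})$ equal $\frac12|w|^2$ outside a bounded set. There are $Q,R,\Sigma_0\succ0$, a fleet satisfying (1) with $K_0=0$, numbers $J_0$ and $\delta>0$, and a ball $\mathcal B$ about $0$ of radius at least $1/\xi$, such that $\mathcal S_c\subset\mathcal B\subset\mathcal S$ and*
$$
\|(J_{\rm avg}-J_0)/\delta-\hat f\|_{C^2}\le\xi.
$$

*Proof.* By Fourier inversion, $f(w)-\frac12|w|^2=\int\chi(\omega)e^{\mathrm i\langle\omega,w\rangle}d\omega$ for a Schwartz function $\chi$. Taking real parts gives (3) with $N=1$, $\lambda=1+\|\chi\|_{L^1}$ and $\beta_1=\|\chi\|_{L^1}/\lambda$. Here $\omega$ has density proportional to $|\chi|$, and $\theta=\pi-\arg\chi(\omega)$. If $\chi=0$, take $(\omega,\theta)=0$. Apply Lemma 2 with a sufficiently large $Z\ge1/\xi$. ∎

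Any smooth function on a closed ball extends to such an $f$, and its nondegenerate local minima persist for small $\xi$.

For the topological consequence, take a compact smooth domain, translated so that it avoids $0$. Choose $f$ with regular value $-1$ so that the domain is $\{f\le-1\}$. Shrinking the other columns deformation retracts $\{\hat f\le-1\}$ onto this domain. A compact regular sublevel set keeps its diffeomorphism type under small $C^1$ perturbations. Hence a sublevel set of $J_{\rm avg}$ is homotopy equivalent to the domain.

## IV. Round Complexity with Short Uplinks

We choose (3) so that it is PL and its minimizer encodes $N$ hidden keys. The agents of level $i$ will be unable to convey the $i$th key until the preceding key is known.

Let $\varphi$ be the sixfold convolution of the indicator of $[-\frac16,\frac16]$, normalized by $\varphi(0)=1$. This B-spline is even, nonnegative, nonincreasing on $[0,\infty)$, and zero outside $(-1,1)$. It is the characteristic function of the density proportional to $(\sin(s/6)/s)^6$, which has a finite fourth moment. If $\tau$ has independent coordinates with this density, then
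$$
\Phi(z):=\prod_j\varphi(z_j)=\mathbb E\cos\langle\tau,z\rangle.
$$

Fix positive integers $k,\ell,N$ with $Nk\ell\le n_u$, a real $r\ge1$, and $q=e^{-1/r}$. A **key** is a vector in $\{0,1\}^{k\ell}$ with exactly one $1$ in each of $k$ groups of $\ell$ coordinates. Fix keys $v_1,\dots,v_N$, and split the first $Nk\ell$ coordinates of $w$ into blocks $w_1,\dots,w_N$.

For the $i$th law, draw $\tau\in\mathbb R^{k\ell}$ and an independent $g\sim\mathcal N(0,I_{k\ell}/k)$. Let $\omega$ equal $\tau/q^{i-1}$ in block $i-1$, $g/q^i$ in block $i$, and zero elsewhere. Set
$$
\theta=\langle\tau,v_{i-1}\rangle+2\langle g,v_i\rangle,\qquad\beta_i=q^{2i},\qquad\lambda=k\sqrt e.
$$
For $i=1$, the terms with $\tau$ are omitted. Write $z_i=w_i/q^i$ and $z_0=v_0=0$, and let $y$ collect the entries of $K$ outside the blocks. Evaluating the characteristic functions gives
$$
\hat f(K)=\tfrac12|y|^2+\sum_{i=1}^Nq^{2i}\Big[\tfrac12|z_i|^2-\Phi(z_{i-1}-v_{i-1})H_i(z_i)\Big],\tag{6}
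$$
where $H_i(z)=k\exp\big(\frac12-\frac{|z-2v_i|^2}{2k}\big)$.

**Lemma 3** (Landscape of the chain). *Let $K^\circ$ be the gain with $y=0$ and $z_i=v_i$ for all $i$. Put $\mathcal E(K)=\hat f(K)-\hat f(K^\circ)$ and $m=|K^\circ|^2=k\sum_{i=1}^Nq^{2i}$. For all $K$:*

*(a) $\mathcal E(K)\ge|K-K^\circ|^2/8$, and $m/4\le\mathcal E(0)\le m/2$.*

*(b) $\|\nabla^2\hat f(K)\|\le Ck$, and $\nabla^2\hat f$ is $Ckq^{-N}$-Lipschitz.*

*(c) $\mathcal E(K)\le Ck^2r\,|\nabla\hat f(K)|^2$.*

Thus the condition number is $O(k^3r)$, while the weight of the unresolved levels falls by a constant factor only every $r$ levels. The next lemma limits every protocol to one level per round.

**Lemma 4** (One key per round). *Draw the keys $v=(v_1,\dots,v_N)$ independently and uniformly, and then draw the fleet of §III. Let $\widehat K$ be the output of a $(T,b)$-protocol with $T<N$ and $b\ge1$. There is a random gain $\widetilde K$, independent of $(v_{T+1},\dots,v_N)$, such that the laws of $(v,\widehat K)$ and $(v,\widetilde K)$ have total variation distance at most*
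$$
MT\big(2\lceil b/k\rceil/\ell\big)^{k/2}.
$$

The fleet as a whole may send far more bits than are needed to describe all the keys. The obstruction is that an agent does not yet know which feature of its plant to report.

**Theorem 2** (Lower bound for all protocols). *There is an absolute constant $C_1$ with the following property. Let $n_x\ge4$, let $k,b,T$ be positive integers, and let $0<\epsilon\le10^{-4}$, $\kappa\ge C_1k^3$ and $M,\Upsilon\ge(d\kappa/\epsilon)^{C_1}$. If*
$$
T\le\frac{\kappa\ln(1/\epsilon)}{C_1k^3}\qquad\text{and}\qquad MT\Big(\frac{C_1T(b+k)}{n_u}\Big)^{k/2}\le1,\tag{7}
$$
*then every $(T,b)$-protocol violates (2) with probability at least $0.9$ on some $(\kappa,\Upsilon)$-regular fleet of $M$ agents.*

*Proof.* Choose a large absolute constant $C_0$, and then $C_1$ sufficiently large. Use the random fleet with
$$
r=\frac{\kappa}{C_0k^3},\qquad N=2T,\qquad\ell=\Big\lfloor\frac{n_u}{2kT}\Big\rfloor,\qquad Z=\lceil(d\kappa/\epsilon)^3\rceil.
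$$
The first condition in (7) gives $q^N=q^{2T}\ge\sqrt\epsilon$. The second gives $n_u\ge C_1T(b+k)$, so $\ell\ge n_u/(4kT)\ge200$. Also $\mathbb E_i|\omega|^4\le Cd^2/\epsilon^2\le Z$ and $M\ge Z^{50}$, so Lemma 2 applies. Put $\bar J=(J_{\rm avg}-J_0)/\delta$ and $\bar J^\star=\min\bar J$.

*Step 1: the fleet is regular whenever (5) holds.* By Lemma 3(c), $\frac12|\nabla\hat f|^2\ge\mu_0\mathcal E$, where $\mu_0=1/(Ck^2r)\in[1/\kappa,1/16]$. By Lemma 3(a), $\nabla^2\hat f(K^\circ)\succeq I/4$. Lemma 3(b) then gives $\nabla^2\hat f\succeq I/8$ on the ball $\mathcal B_1\subset\mathcal B$ of radius $\varrho=\sqrt\epsilon/(Ck)$ about $K^\circ$. The choice of $Z$ ensures
$$
1/Z\le\min\{\mu_0\varrho^2/16,\ \sqrt\epsilon/3000\}.
$$

A minimizer of $\bar J$ lies in $\mathcal B$ and has $\mathcal E\le2/Z$, so it lies in $\mathcal B_1$. On $\mathcal B_1$, the function $\bar J$ is $\frac1{16}$-strongly convex, and hence PL with constant $\frac1{16}$. On $\mathcal B\setminus\mathcal B_1$, we have $\mathcal E\ge\varrho^2/8\ge2/Z$ and $|\nabla\hat f|^2\ge\mu_0\varrho^2/4\ge4/Z^2$. There, (5) gives
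$$
|\nabla\bar J|\ge\tfrac12|\nabla\hat f|,\qquad\bar J-\bar J^\star\le2\mathcal E.
$$
So $\bar J$ is PL on all of $\mathcal B\supset\mathcal S_c$ with constant $\mu_0/8$.

Take $L=Ck\delta$, $\mu=\mu_0\delta/8$ and $G=\delta Z^{18}$. Then $L/\mu\le C_0k^3r=\kappa$. Since $m\ge e^{-2}$, we have $c-J^\star\ge\delta(m/4-2/Z)\ge\delta/40$. Therefore
$$
\frac{G^2}{\mu(c-J^\star)}\le320\kappa Z^{36}\le\Upsilon.
$$
None of the public parameters depends on the keys.

*Step 2: a gain independent of the last $T$ keys is far from $K^\circ$.* Let $\widetilde K$ be as in Lemma 4. In each group of each block $i>T$, guess the position of the key's $1$ by taking a largest coordinate of $\widetilde K$ in that group. Each guess is correct with probability $1/\ell$. A wrong guess contributes at least $q^{2i}/2$ to $|\widetilde K-K^\circ|^2$, because distinct basis vectors are $\sqrt2$ apart.

Give each group of block $i$ the weight $q^{2i}$. By Markov's inequality, wrong guesses carry at least half the total weight with probability at least $1-2/\ell\ge0.99$. In that case,
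$$
|\widetilde K-K^\circ|^2\ge\frac k4\sum_{i=T+1}^{2T}q^{2i}\ge\frac{q^{2T}m}{8}\ge\frac{\sqrt\epsilon\,m}{8}.\tag{8}
$$

*Step 3: the protocol fails.* The distance in Lemma 4 is at most $MT(8T(b+k)/n_u)^{k/2}\le0.01$. Hence, with probability at least $0.97$, both (5) holds and (8) holds for $\widehat K$. If $\widehat K\notin\mathcal B$, its cost exceeds $c$. Otherwise Lemma 3(a) gives
$$
\bar J(\widehat K)-\bar J^\star\ge\frac{\sqrt\epsilon\,m}{64}-\frac2Z>\epsilon\Big(\frac m2+\frac2Z\Big)\ge\epsilon\big(\bar J(0)-\bar J^\star\big).
$$
The strict inequality uses $\sqrt\epsilon\le0.01$, $m\ge e^{-2}$ and $1/Z\le\sqrt\epsilon/3000$. So with probability at least $0.97$ the fleet is regular and (2) fails. Averaging over fleets proves the theorem. ∎

### A. A matching one-bit protocol

The upper bound is a direct adaptation of ScalarFedLQR, with client sampling and each projection rounded to one bit.

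**Theorem 3.** *Let $0<\epsilon<1$, $T=\lceil9\kappa\ln(1/\epsilon)\rceil$, $M_0=\lceil160Td^2\Upsilon/\epsilon\rceil$ and $M\ge10(M_0T)^2$. There is a $(T,1)$-protocol that, on every $(\kappa,\Upsilon)$-regular fleet, succeeds and keeps all iterates in $\mathcal S_c$ with probability at least $0.9$.*

*Proof.* We use [1, Lemma 1] with relative error $\frac12$. Its proof does not use homogeneity, and it states the following. If $\|\nabla^2J_{\rm avg}\|\le L$ on $\mathcal S_c$, $K\in\mathcal S_c$, and $|\bar g-\nabla J_{\rm avg}(K)|\le\frac12|\nabla J_{\rm avg}(K)|$, then $K-\frac2{9L}\bar g$ lies in $\mathcal S_c$ and its cost is lower by at least $|\nabla J_{\rm avg}(K)|^2/(18L)$.

In each round, sample $M_0$ agents uniformly with replacement. A sampled agent $n$ receives a fresh uniform $\psi\in\{\pm1\}^d$. It returns a random sign $s$ with mean $\langle\psi,\nabla J^{(n)}(K)\rangle/(\sqrt dG)$. The server averages the vectors $\sqrt dG\,s\psi$ to obtain $\bar g$. This estimate is unbiased, with mean squared error at most $d^2G^2/M_0$.

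Put $\zeta^2=\epsilon G^2/(8\Upsilon)$. While $K\in\mathcal S_c$, the error in a round exceeds $\zeta$ with probability at most $1/(20T)$. Suppose it never does.

If $|\bar g|\le3\zeta$, the server stops. The gradient then has norm at most $4\zeta$, so the gap is at most $8\zeta^2/\mu\le\epsilon(c-J^\star)$. Otherwise the gradient has norm at least $2\zeta$, and the server takes the step above. This multiplies the gap by at most $1-1/(9\kappa)$, so $T$ steps give (2).

Finally, the server aborts if an agent is ever sampled twice. This has probability at most $(M_0T)^2/(2M)\le0.05$. ∎

**Corollary 1** (Round complexity). *Let $\alpha\in(0,1)$, $n_x=4$, $d\ge2^{12/\alpha}$, $\Upsilon=d^{3C_1}$ and $M\ge d^{6C_1+13}$. Put $k=\lceil16\alpha^{-1}\log_dM\rceil$. If*
$$
1\le b\le d^{1-\alpha},\qquad1/d\le\epsilon\le10^{-4},\qquad C_1k^3\le\kappa\le d^{\alpha/2}/\ln(1/\epsilon),
$$
*then*
$$
\frac{\kappa\ln(1/\epsilon)}{C_1k^3}\le T^\star\le\lceil9\kappa\ln(1/\epsilon)\rceil.
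$$
*In particular, $T^\star=\Theta(\kappa\ln(1/\epsilon))$ in this range when $\alpha$ is fixed and $M$ is polynomial in $d$.*

*Proof.* In Theorem 3, $T\le d$ and $M_0\le d^5\Upsilon$, so the fleet is large enough. For the lower bound, note that $d\kappa/\epsilon\le d^3$, and take $T=\lfloor\kappa\ln(1/\epsilon)/(C_1k^3)\rfloor\ge1$. Then
$$
C_1T(b+k)/n_u\le8d^{-\alpha/2}\le d^{-\alpha/4}.
$$
The $(k/2)$th power of this quantity is at most $M^{-2}\le1/(MT)$. So (7) holds, and $T^\star>T$. ∎

For example, take $\alpha=1/2$, $\kappa=d^{1/5}$ and $\epsilon=10^{-4}$. A polynomial fleet sending one bit per agent needs $\Theta(d^{0.2})$ rounds. A fleet of $\exp(d^{0.01})$ agents, each sending $\sqrt d$ bits, still needs $\Omega(d^{0.17})$.

## V. Conclusion

Averaging over heterogeneous plants can remove the benign structure of LQR, already with four states. Even when the average cost remains smooth and PL, short messages force the round count of gradient descent throughout the range of Corollary 1, up to a factor of order $(\log_dM)^3$.

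These are worst-case results, and their polynomial exponents are large and unoptimized. The hard plants are close in the sense of (1), but their differences are large relative to their stability margins. There is thus no conflict with the small-heterogeneity results of [7], [8]. The condition number is that of the average cost, and individual costs can have much larger curvature. Accuracy is measured relative to the initial gap, as in the convergence guarantee of [1], and in our fleets that gap is only an inverse-polynomial fraction of the optimal cost. The cases $n_x\in\{2,3\}$ and the exact dependence on superpolynomial fleet sizes are not settled here.

## Appendix: Technical Details

### Proof of Lemma 1

Put $s=K^\top\omega$ and $\sigma=s_1-a$. On $\mathcal B$ we have $|s|\le Z^{11}$. In the coordinates $D^{-1}x$, the initial second moment is $I$ and the closed-loop matrix is $I+hF$, where $F=F_a-2e_2s^\top D$. When this matrix is stable,
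$$
J(K)=\operatorname{tr}Y+\eta\operatorname{tr}(KDYDK^\top),\qquad FY+YF^\top+hFYF^\top+I=0.\tag{9}
$$
We study the equation for $Y$ on the complex domain $\Omega=\{s:|\operatorname{Re}s|<W,\ |\operatorname{Im}s|<1/4\}$.

Let $V=\operatorname{diag}(1,\nu/(\nu+\sigma),1,\dots,1)$. The identity
$$
\frac{\nu(\nu+2\sigma)}{\nu+\sigma}=\nu+\sigma-\frac{\sigma^2}{\nu+\sigma}
$$
gives $VFV^{-1}=\bar F+E$, where
$$
\bar F=\begin{pmatrix}-I_2+(\nu+\sigma)\mathsf J&I_2\\0&-I_2+\nu\mathsf J\end{pmatrix}\oplus(-I_{n_x-4}),\qquad\mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
On $\Omega$, the errors satisfy
$$
\|E\|+\|V-I\|+h\|\bar F+E\|^2\le C(W^2/\nu+\eta W+h\nu^2)\le CZ^{-26}.\tag{10}
$$
For real $s$, $\bar F+\bar F^\top\preceq-I$. Then (10) gives $\|I+h(\bar F+E)\|^2\le1-h/2$, which proves stability.

For $s\in\Omega$, we have $\bar F+\bar F^*\preceq-I/2$, so $\|e^{u\bar F}\|\le e^{-u/4}$ for $u\ge0$. The operator $X\mapsto\bar FX+X\bar F^\top$ therefore has an inverse of norm at most $2$. The matrix $VYV$ solves the equation in (9) with $F$ replaced by $\bar F+E$ and $I$ replaced by $V^2$. By (10) and a Neumann series, $Y$ is uniquely defined and holomorphic on $\Omega$, and
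$$
\|Y-\bar Y\|\le CZ^{-26},\qquad\bar Y=\int_0^\infty e^{u\bar F}e^{u\bar F^\top}du,\qquad\|\bar Y\|\le2.
$$

For real $\sigma$, the diagonal blocks of $e^{u\bar F}$ are $e^{-u}$ times orthogonal matrices. The off-diagonal block is a $2\times2$ rotation multiplied by $e^{-u}|e^{\mathrm i\sigma u}-1|/|\sigma|$. Thus
$$
\operatorname{tr}\bar Y=\int_0^\infty e^{-2u}\Big(n_x+\frac{4(1-\cos\sigma u)}{\sigma^2}\Big)du=\frac{n_x}2+\Lambda(\sigma).
$$
This identity extends to $\Omega$ by analyticity.

Apply Cauchy's estimates on discs of radius $1/5$ along real unit directions. They bound the first two derivatives in $s$ of $\operatorname{tr}(Y-\bar Y)$ by $CZ^{-25}$, and those of $Y$ by $C$. The map $K\mapsto s$ has norm at most $Z^3$, so $\|\operatorname{tr}(Y-\bar Y)\|_{C^2}\le CZ^{-19}$. The control term in (9) has $C^2$ norm at most $C\eta Z^{16}Z^6=CZ^{-18}$. ∎

### Proof of Lemma 2

We have $1/\delta_0\le15Z^{14}$ and $M/4\le NM'\le M/2$. Hence $\delta\ge Z^{-14}/60$ and $\Gamma\ge1$. All plants tend uniformly to $(I,0)$ as $h\to0$, which gives (1).

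An anchor is stable under every gain and has $h\sum_j\mathbb Ex_jx_j^\top=\Gamma I$. Its cost is $\Gamma\operatorname{tr}D^{-2}+\eta\Gamma|K|^2$. If $J_{\rm res}$ denotes the mean cost of the resonators, then
$$
J_{\rm avg}/\delta=\text{const}+\tfrac12|K|^2+J_{\rm res}/\delta_0.\tag{11}
$$
Lemma 1 gives $\mathcal B\subset\mathcal S$ and $J_{\rm res}(0)\le Z$. Since $J_{\rm res}\ge0$, every $K\in\mathcal S_c$ satisfies $|K|^2\le2Z/\delta_0\le Z^{16}$. So $\mathcal S_c\subset\mathcal B$. On $\mathcal B$, resonator gradients are at most $CZ^3$, and anchor gradients are at most $\delta_0Z^8$. Both are below $\delta Z^{18}$.

For (5), we use the Fourier integrals
$$
\int_{\mathbb R}\Lambda(s-a)\,da=\pi,\qquad\int_{\mathbb R}\Lambda(s-a)\cos(a-\theta)\,da=\pi e^{-2}\cos(s-\theta).
$$
When $|s|\le W/2$, the region $|a|>W$ contributes at most $C/W$ to these integrals and to their first two derivatives in $s$. Under (4), the conditional mean of $\Lambda(s-a)$ is therefore
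$$
\frac\pi{2W}\big(1-\beta_ie^{-2}\cos(s-\theta)\big),
$$
up to an error that is at most $C/W^2$ together with its first two derivatives.

For $|\omega|\le Z^3$, substitute $s=\langle\omega,w\rangle$. The error in $C^2$ becomes $CZ^6/W^2\le CZ^{-18}$. Samples with $|\omega|>Z^3$ contribute a constant to $\mathbb E_i\Lambda(\langle\bar\omega,w\rangle-a)$. Restoring their cosine terms costs at most
$$
\frac CW\,\mathbb E_i\big[|\omega|^2\mathbf 1\{|\omega|>Z^3\}\big]\le\frac{CZ}{WZ^6}\le CZ^{-17}.
$$
Consequently, up to an error $CZ^{-17}$ in $C^2$,
$$
\frac1N\sum_i\mathbb E_i\Lambda(\langle\bar\omega,w\rangle-a)=\text{const}-\delta_0\lambda\sum_i\beta_i\mathbb E_i\cos(\langle\omega,w\rangle-\theta).\tag{12}
$$

It remains to control the sampling error. The function $\Lambda(\langle\bar\omega,w\rangle-a)$ and each of its first and second partial derivatives are bounded by $CZ^6$ and are $CZ^9$-Lipschitz. Take a $Z^{-26}$-net of $\{|w|\le Z^8\}$ with at most $(3Z^{34})^Z$ points. Since $M'\ge Z^{48}$, Hoeffding's inequality bounds the probability of a deviation above $Z^{-17}$ by $2e^{-Z^2/C}$, for each level, derivative and net point.

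A union bound and the Lipschitz estimate show that, with probability at least $0.99$, all these deviations are at most $CZ^{-17}$ throughout the ball. The sampling error in $C^2$ is then at most $CZ^{-16}$. Combining this with Lemma 1, (11) and (12), the left side of (5) is at most $CZ^{-16}/\delta_0\le CZ^{-2}\le1/Z$. ∎

### Proof of Lemma 3

The term $\frac12|y|^2$ separates from the rest and satisfies the required inequalities, so we omit it. Write $\Delta_i=z_i-v_i$, $\Phi_i=\Phi(\Delta_i)$ and $\psi_i(z)=\frac12|z|^2-H_i(z)$.

With $s=|z-2v_i|^2/k$, we have $|\nabla H_i|=\sqrt{ks}\,e^{(1-s)/2}$. The eigenvalues of $\nabla^2H_i$ are $(s-1)e^{(1-s)/2}$ and $-e^{(1-s)/2}$. Hence
$$
0<H_i\le2k,\qquad|\nabla H_i|\le\sqrt k,\qquad\tfrac14I\preceq\nabla^2\psi_i\preceq3I.
$$
Moreover, $\nabla\psi_i(v_i)=0$ and $\psi_i(v_i)=-k/2$.

*(a)* From (6),
$$
\mathcal E=\sum_iq^{2i}\big[\psi_i(z_i)-\psi_i(v_i)+(1-\Phi_{i-1})H_i(z_i)\big].\tag{13}
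$$
Each bracket is at least $|\Delta_i|^2/8$. At $K=0$, the first bracket equals $k(\frac12-e^{-3/2})$. The others equal $k/2$, because $\Phi(-v_{i-1})=0$. This proves (a).

*(b)* Let $u$ be a unit direction with blocks $u_i$, and put $u_0=0$. The coordinates of $\tau$ and $g$ are independent and centered, with bounded fourth moments. So for $j=2,3$,
$$
\mathbb E_i|\langle\omega,u\rangle|^j\le Cq^{-ij}\big(|u_{i-1}|^2+|u_i|^2\big)^{j/2}.
$$
Differentiate (3) and sum with the weights $\lambda q^{2i}$. This bounds the second directional derivative by $Ck$ and the third by $Ckq^{-N}$. Polarization gives (b).

*(c)* The gradient in block $i$ is $q^i\gamma_i$, where
$$
\gamma_i=\nabla\psi_i(z_i)+(1-\Phi_{i-1})\nabla H_i(z_i)-q^2H_{i+1}(z_{i+1})\nabla\Phi(\Delta_i),
$$
and the last term is absent for $i=N$. Monotonicity of $\varphi$ gives $\langle\nabla\Phi(\Delta),\Delta\rangle\le0$. Taking the inner product of $\gamma_i$ with $\Delta_i$ therefore yields
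$$
|\gamma_i|\ge\tfrac14|\Delta_i|-\sqrt k\,(1-\Phi_{i-1}).\tag{14}
$$

Since $1-\cos x\le x^2/2$, we have $1-\Phi(\Delta)\le C_\varphi|\Delta|^2$ for an absolute constant $C_\varphi$. Let $j$ be the first index with $|\Delta_j|>1/(16C_\varphi\sqrt k)$, and let $j=N$ if there is none. For $i\le j$, (14) gives $|\gamma_i|\ge|\Delta_i|/4-|\Delta_{i-1}|/16$. Multiply by $q^i$ and use the Euclidean triangle inequality over $i\le j$ to obtain
$$
\sum_{i\le j}q^{2i}|\Delta_i|^2\le(16/3)^2|\nabla\hat f|^2.\tag{15}
$$
Every bracket in (13) is at most $\frac32|\Delta_i|^2+2kC_\varphi|\Delta_{i-1}|^2$. So the terms with $i\le j$ sum to at most $Ck|\nabla\hat f|^2$.

If $j<N$, the definition of $j$ and (15) give $q^{2j}\le Ck|\nabla\hat f|^2$. For $i>j$, (14) gives $|\Delta_i|\le4|\gamma_i|+4\sqrt k$, so the $i$th bracket is at most $C(|\gamma_i|^2+k)$. Since $\sum_{i>j}q^{2i}\le rq^{2j}$, these terms sum to at most
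$$
C|\nabla\hat f|^2+Ckrq^{2j}\le Ck^2r|\nabla\hat f|^2.\qquad∎
$$

### Proof of Lemma 4

Fix the shared randomness; we average over it at the end. The *type* of a resonator agent consists of $(\tau,g,a)$ and its private randomness. An anchor's type is its private randomness alone. The protocol is now a deterministic function of the types.

For an agent of level $i\ge2$, let $P_0$ be the law of its type when $a$ is made uniform on $[-W,W]$ and independent of everything else. This law does not involve the keys. By (4), the true law $P$ has density $1-\beta_iu_{v_{i-1}}\in(0,2)$ with respect to $P_0$, where for a key $v'$ we write
$$
u_{v'}=\cos\big(a-\langle\tau,v'\rangle-2\langle g,v_i\rangle\big).
$$

*Step 1: a large set of types correlates with few keys.* Fix $v_i$, an integer $p\ge1$, and a set $X$ of types with $P_0(X)>0$. We claim that, for a uniform key $v'$,
$$
\mathbb E_{v'}\big|\mathbb E_0[u_{v'}\mid X]\big|\le(p/\ell)^{k/2}P_0(X)^{-1/(2p)}.\tag{16}
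$$
Define $U=\mathbb E_{v'}\big[\operatorname{sign}(\mathbb E_0[u_{v'}\mid X])\,u_{v'}\big]$. The left side of (16) equals $\mathbb E_0[U\mid X]$. By Jensen's inequality, it is at most $(\mathbb E_0U^{2p}/P_0(X))^{1/(2p)}$.

For keys $v^1,\dots,v^{2p}$, expand each cosine $u_{v^j}$ into two exponentials. Since $2W$ is a multiple of $2\pi$, averaging over $a$ leaves only the sign patterns $s\in\{\pm1\}^{2p}$ with $\sum_js_j=0$. For these patterns the terms involving $g$ cancel. Because $\Phi$ vanishes at every nonzero integer vector,
$$
\mathbb E_0\prod_ju_{v^j}=2^{-2p}\sum_{s:\,\sum_js_j=0}\mathbf 1\Big\{\sum_js_jv^j=0\Big\}\ge0.
$$
Thus $\mathbb E_0U^{2p}$ is at most the probability that two independent sums of $p$ uniform keys coincide. In each group, coincidence requires one list of $p$ positions to be a permutation of the other. This has probability at most $p!/\ell^p$. So $\mathbb E_0U^{2p}\le(p/\ell)^{pk}$, which proves (16).

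*Step 2: an ideal transcript.* For a transcript through round $t$, let the *cell* $X_{n,t}$ be the set of types of agent $n$ consistent with its replies. The type vectors producing the transcript form the product of these cells. Given the keys and the past transcript, the round-$t$ replies are therefore independent. Each is generated by the agent's true law conditioned on $X_{n,t-1}$.

Define an ideal process by making one change: an agent of level $i$ uses $P_0(\cdot\mid X_{n,t-1})$ in every round $t<i$. Write $\widetilde{\mathbb E}$ for expectation under this process, and $\widetilde K$ for its output. Only agents of levels at most $t$ use key-dependent laws in round $t$. So the conditional law of the ideal transcript through round $t$ depends only on $v_1,\dots,v_t$. In particular, $\widetilde K$ is independent of $(v_{T+1},\dots,v_N)$.

Replace the transition laws one round at a time, and use subadditivity of total variation for product laws. The distance between the real and ideal joint laws of keys and transcript is then at most
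$$
\sum_{t\le T}\ \sum_{n:\ \text{level}(n)>t}\widetilde{\mathbb E}\,\mathsf d_{n,t},\tag{17}
$$
where $\mathsf d_{n,t}$ is the total variation distance between the two conditional laws of agent $n$'s reply.

*Step 3: bounding one term.* Let agent $n$ have level $i>t$. Its possible replies partition $X=X_{n,t-1}$ into sets $X'$. The triangle inequality gives
$$
\mathsf d_{n,t}\le\frac{\sum_{X'}|P(X')-P_0(X')|}{P_0(X)}\le\sum_{X'}P_0(X'\mid X)\,\big|\mathbb E_0[u_{v_{i-1}}\mid X']\big|.
$$
In the ideal process, $X_{n,t}$ is determined by the transcript through round $t-1$ and a reply drawn from $P_0(\cdot\mid X)$. Since $i-1\ge t$, the key $v_{i-1}$ is uniform and independent of $(X_{n,t},v_i)$. By (16),
$$
\widetilde{\mathbb E}\,\mathsf d_{n,t}\le(p/\ell)^{k/2}\ \widetilde{\mathbb E}\big[P_0(X_{n,t})^{-1/(2p)}\big].
$$

To bound the last expectation, generate the first $t$ ideal rounds as follows. Give agent $n$ a type drawn from $P_0$, and generate all other replies from their transition laws using independent random seeds. Condition on those seeds and on the keys. The transcript is then determined by agent $n$'s replies, which form a prefix-free set of strings of length at most $b$. So the possible cells $X_{n,t}$ partition its types into at most $2^b$ sets, and each occurs with its $P_0$ probability. By concavity, the conditional expectation is
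$$
\sum_{X'}P_0(X')^{1-1/(2p)}\le2^{b/(2p)}.
$$

Take $p=\lceil b/k\rceil$, so that $2^{b/(2p)}\le2^{k/2}$. Each of the at most $MT$ terms in (17) is then at most $(2p/\ell)^{k/2}$. Averaging over the shared randomness preserves both this bound and the independence of $\widetilde K$ from $(v_{T+1},\dots,v_N)$. ∎
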